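# A Short Proof of the Oracle Property for Sector-Neutral Sparse Index Tracking under a Corrected Separation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Che, Chen and Liu stated that least squares with the truncated $L_1$ penalty (TLP), under nonnegativity and sector neutrality, returns the oracle estimator with high probability. We show that their error bound and its asymptotic consequences are false as stated, because their separation constant overlooks some competing portfolios. Once these portfolios are included, we prove their bound for a fixed design and Gaussian noise, with the same numerical constants and tuning range and with three terms removed. The proof is self-contained. A two-point rounding reduces TLP to the $L_0$ penalty, and two elementary tail bounds then identify the support. Selection consistency and asymptotic normality follow under the original rate conditions with the corrected constant. They also hold under the original hypotheses, with the original constant, if the weight eliminated in each sector is a largest true weight.

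**Keywords:** sparse index tracking; sector neutrality; TLP; oracle estimator; randomized rounding

**MSC:** 62F12; 62F30; 62J07; 62P05

## 1. Introduction

A sparse index fund follows a benchmark while holding few of its stocks. If short sales are excluded and each sector must keep its benchmark weight, all admissible portfolios have the same $L_1$ norm, and the Lasso penalty has no effect. Che, Chen and Liu [1] therefore select stocks with the truncated $L_1$ penalty. Their Theorem 1 bounds the probability that a global minimizer differs from the oracle estimator, which is least squares on the true support. Their Theorem 2 deduces selection consistency and asymptotic normality.

The proof in [1] eliminates one weight in each sector and then cites an unconstrained result, Theorem 5 of [2], which carries the main difficulty. However, the eliminated weights are still penalized, so the estimator may set one of them to zero. The separation constant of [1] does not control this possibility, and both theorems can fail (Appendix A.3). No proof can therefore keep their hypotheses verbatim.

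We make one correction: the separation constant must also range over portfolios that omit an eliminated stock. With it, we prove all the conclusions of both theorems in the same Gaussian model. The tools are Jensen's inequality, orthogonal projection and exponential Markov bounds. For $n\ge7$ observations, the truncation level never enters a probability estimate. A short supplement covers $n\le6$.

## 2. Literature Review

TLP was developed for variable selection in [3] and appears as the capped-$L_1$ penalty in [4]. Ref. [2] proved the unconstrained oracle bound on which [1] relies. The separation constant, the parameter $\alpha$ and the shape of the bound below all come from that work. Ref. [5] gave a general theory for global minimizers with concave penalties under regularity conditions on the design. Refs. [6,7] analyzed best subset selection by comparing residual sums of squares and grouping supports by their overlap with the true one. Our Lemmas A2 and A3 are versions of this standard argument.

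It is also known that TLP with a small truncation level has the same minimizers as the $L_0$ penalty. Ref. [8] proved this over compact polyhedra by exact penalty methods, with an explicit level for boxes. Ref. [9] characterized the continuous penalties that are exact for unconstrained least squares. Under sector neutrality a single weight cannot be varied alone. Our Lemma A1 handles this constraint and gives an explicit level that does not depend on the response. Its use of unbiased random rounding is borrowed from Maurey's empirical method [10].

Our contribution is this rounding lemma, the short proof that it permits, and the correction. Section 3 sets up the problem, Section 4 states the results, and Section 5 summarizes. Proofs and counterexamples are in Appendix A.

## 3. Methodology

The $p$ stocks are partitioned into sectors $G_1,\dots,G_q$ with prescribed weights $\omega_i>0$. Put

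$$
\mathcal H=\Big\{\beta\in\mathbb R^p:\sum_{l\in G_i}\beta_l=\omega_i\text{ for all }i\Big\},\qquad \mathcal P=\{\beta\in\mathcal H:\beta\ge0\}.
$$

We observe

$$
Y=X\beta^*+\epsilon,\qquad \beta^*\in\mathcal P,\qquad \epsilon\sim N(0,\sigma^2I_n),
\tag{1}
$$

where $X$ is a fixed $n\times p$ matrix with columns $X_l$. For $\lambda,\tau>0$, the estimator $\hat\beta^{\rm tlp}$ is any global minimizer over $\mathcal P$ of

$$
f_\lambda=Q+\lambda N,\qquad Q(\beta)=\frac1n\|Y-X\beta\|^2,\qquad N(\beta)=\sum_{l=1}^p\min\Big(\frac{\beta_l}{\tau},1\Big).
\tag{2}
$$

Let $S$ be the support of $\beta^*$ and $s=|S|$. A *model* is a set $B$ of stocks that meets every sector. It has $j_B=|B\setminus S|$ false stocks and misses $k_B=|S\setminus B|$ true ones. Write

$$
\mathcal H_B=\{\beta\in\mathcal H:\operatorname{supp}\beta\subseteq B\},\qquad R(B)=\min_{\mathcal H_B}Q .
$$

The oracle estimator $\hat\beta^{\rm ols}$ minimizes $Q$ over $\mathcal H_S$.

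The method is first to show that, at a minimizer, $N$ simply counts the stocks held. Models are then compared through

$$
R(B)-R(S)=\big[R(B)-R(B\cup S)\big]-\big[R(S)-R(B\cup S)\big].
\tag{3}
$$

Both brackets are nonnegative. The first is controlled by a single Gaussian variable, and the second is a scaled central chi-square variable.

## 4. Theory

We begin with the published statement. Ref. [1] chooses one stock of $S$ in every sector, which we call its *pivot*, and eliminates its weight. Let $A^*$ be $S$ without the pivots. We assume $p_0=|A^*|\ge1$, as the bound in [1] does implicitly. Let $Z$ be the matrix whose column for $l\in A^*$ is $X_l$ minus the column of the pivot in the same sector. Put $\gamma_{\min}=\min_{l\in S}\beta_l^*$, and let $\eta_{\min},\eta_{\max}$ be the extreme eigenvalues of $X^\top X/n$.

Fix $\alpha>1$, put $\theta=1-1/\alpha$, and define

$$
\Delta_B=\min_{\beta\in\mathcal H_B}\frac1n\|X(\beta-\beta^*)\|^2 .
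$$

The separation constant of [1] is

$$
C_{\min}=\min\{\Delta_B/k_B:\ B\text{ contains all pivots},\ k_B\ge1,\ |B|-q\le\alpha p_0\}.
$$

Here we normalize by $n$ and exclude supersets of $S$, which would make the constant zero. Theorem 1 of [1] assumes $C_{\min}\ge d_0\sigma^2(\log p)/n$ for some $d_0>0$, and

$$
0<\tau\le\sqrt{\frac{\lambda}{(n+1)\eta_{\max}}}.
\tag{4}
$$

It asserts that $\Pr[\hat\beta^{\rm tlp}\ne\hat\beta^{\rm ols}]\le T_1(C_{\min})+T_2+T_3$, where

$$
T_1(C)=4(p+1)^{\alpha+1}\exp\Big(-\frac{nC}{20\sigma^2}+\frac{n\lambda}{4\sigma^2}\Big),\qquad
T_2=4\big((p+1)e^{-5/3}\big)^{1+1/\alpha}\exp\Big(-\frac{\theta n\lambda}{6\sigma^2}\Big),
$$

and $T_3$ is a sum of three nonnegative Gaussian tail terms involving $\gamma_{\min}-\tau$.

For the correction, call a model $B$ a *rival* if $j_B<\alpha k_B$, and put

$$
C_*=\min_{B\text{ rival}}\frac{\Delta_B}{k_B},\qquad
D=\max_i\max_{l,h\in G_i}\frac1n\|X_l-X_h\|^2\le2\eta_{\max}.
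$$

A rival that contains all pivots has $k_B\le p_0$, so $|B|-q=p_0+j_B-k_B<\alpha p_0$. Such a rival is already counted in $C_{\min}$. Thus the only models that $C_*$ adds are rivals that omit a pivot.

**Assumption 1.** $4D\tau^2\le\lambda<C_*$.

**Assumption 2.** $d_1\le\eta_{\min}\le\eta_{\max}\le d_2$ for constants $d_1,d_2>0$.

Let $1-\delta$ be the probability that $\hat\beta^{\rm ols}$ is uniquely defined and is the only global minimizer of (2). In particular, $\Pr[\hat\beta^{\rm tlp}\ne\hat\beta^{\rm ols}]\le\delta$.

**Theorem 1.** *In model (1), the following bounds hold for every $n\ge1$.*

*(A) Under Assumption 1,*

$$
\delta\le2(p+1)^{\alpha+1}\exp\Big(-\frac{n(\sqrt{C_*}-\sqrt\lambda)^2}{2\sigma^2}\Big)+4(p-s)\exp\Big(-\frac{\theta n\lambda}{3\sigma^2}\Big).
\tag{5}
$$

*(B) Under (4) alone, $\delta\le T_1(C_*)+T_2$.*

**Theorem 2.** *Let $n\to\infty$ in model (1), with $\sigma$ and $\alpha$ fixed. Suppose that one of the following holds.*

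*(i) $4D\tau^2\le\lambda\le C_*/2$ for large $n$, and $\log p=o(n\lambda)$.*

*(ii) Each pivot has a largest true weight in its sector, (4) and Assumption 2 hold, and*

$$
\lambda=o(C_{\min}),\qquad\lambda=o(n\gamma_{\min}^2),\qquad\log p=o\big(n\min(\lambda,\gamma_{\min}^2)\big).
\tag{6}
$$

*Then we have:*

*(A) Selection consistency: $\Pr[\operatorname{supp}\hat\beta^{\rm tlp}\ne S]\to0$ and $\Pr[\hat\beta^{\rm tlp}\ne\hat\beta^{\rm ols}]\to0$.*

*(B) Asymptotic distribution: the total variation distance between the law of $\sigma^{-1}(Z^\top Z)^{1/2}(\hat\beta^{\rm tlp}_{A^*}-\beta^*_{A^*})$ and $N(0,I_{p_0})$ tends to zero. Hence so does the supremum distance between their distribution functions.*

**Remark 1.** The hypotheses of Theorem 2 of [1] include (4), Assumption 2 and the rates

$$
\gamma_{\min}^2\asymp n^{a_\gamma-1},\qquad C_{\min}\asymp n^{a_C},\qquad\lambda\asymp n^{a_\lambda},\qquad\log p\asymp n^{a_p},
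$$

with $a_\gamma>0$ and $a_p-1<a_\lambda<\min(a_\gamma,a_C)$. These imply (6), since Assumption 2 forces $p\le n$. So (ii) gives the published theorem after a suitable choice of pivots. With $C_*$ in place of $C_{\min}$, the same hypotheses imply (i) for any pivots. Condition (i) also allows $p>n$.

## 5. Summary

When $4D\tau^2\le\lambda$ and all sector weights are at least $2\tau$, TLP acts at its global minimizers exactly as the $L_0$ penalty does. The oracle property then reduces to bounding the two brackets in (3). This proves the bound of [1] with the corrected constant $C_*$ and without $T_3$. For $n\ge7$, it also allows a truncation level $\sqrt{(n+1)/8}$ times the largest one in (4). As in [1], the results concern global minimizers and give no guarantee for a particular algorithm.

## Appendix A

### Appendix A.1. Proof of Theorems

A sector with one stock has a fixed weight, and its contribution can be subtracted from $Y$. Deleting it changes $f_\lambda$ by a constant, lowers $p$, and leaves $C_*$, $C_{\min}$, $D$, $p_0$ and $p-s$ unchanged. All hypotheses are preserved, so we assume that every sector has at least two stocks. We will use the identity

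$$
\mathbb E\,Q(\beta')=Q(\beta)+n^{-1}\mathbb E\|X(\beta'-\beta)\|^2,
\tag{A1}
$$

valid for fixed $Y$ and any bounded random vector $\beta'$ with mean $\beta$.

**Lemma A1 (rounding).** *Suppose that $4D\tau^2\le\lambda$ and $\min_i\omega_i\ge2\tau$. Then no global minimizer of $f_\lambda$ has a weight in $(0,\tau)$. If moreover $\hat\beta^{\rm ols}$ is unique and nonnegative, and*

$$
R(B)-R(S)>\lambda(k_B-j_B)\quad\text{for every model }B\ne S,
\tag{A2}
$$

*then $\hat\beta^{\rm ols}$ is the only global minimizer, and its support is $S$.*

**Proof.** Let $\beta\in\mathcal P$ have $x=\beta_l\in(0,\tau)$, where $l\in G_i$. Let $\pi$ be the probability vector proportional to the other weights of $\beta$ in $G_i$. Let $\xi$ equal $2\tau$ with probability $x/(2\tau)$ and $0$ otherwise. With $e_l$ the $l$th unit vector, put

$$
\beta'=\beta+(\xi-x)(e_l-\pi).
$$

Stock $l$ now has weight $\xi$, and the rest of its sector has weights $(\omega_i-\xi)\pi\ge0$. Thus $\beta'\in\mathcal P$ and $\mathbb E\beta'=\beta$.

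The $l$th term of $N$ falls from $x/\tau$ to an expected value of $x/(2\tau)$. The other terms are concave, so by Jensen's inequality none rises in expectation. Also $\|X(e_l-\pi)\|^2\le nD$ by convexity, and $\operatorname{Var}\xi=x(2\tau-x)$. Hence (A1) and $D\le\lambda/(4\tau^2)$ give

$$
\mathbb E f_\lambda(\beta')-f_\lambda(\beta)\le x(2\tau-x)D-\frac{\lambda x}{2\tau}<0 .
$$

So $\beta$ is not a minimizer.

A minimizer $\hat\beta$ exists by compactness. Its support $B$ is a model, and we have shown that $N(\hat\beta)=|B|$. Therefore

$$
R(B)+\lambda|B|\le f_\lambda(\hat\beta)\le f_\lambda(\hat\beta^{\rm ols})\le R(S)+\lambda s .
$$

Since $s-|B|=k_B-j_B$, (A2) forces $B=S$. Then $Q(\hat\beta)=R(S)$, so $\hat\beta=\hat\beta^{\rm ols}$. $\square$

**Lemma A2 (missing stocks).** *Let $C_*>0$ and $0<t<1$. Then $X$ is injective on $\mathcal H_S$, so $\hat\beta^{\rm ols}$ is unique. Outside an event of probability at most*

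$$
2(p+1)^{\alpha+1}\exp\big(-n(1-t)^2C_*/(2\sigma^2)\big),
$$

*we have $\hat\beta^{\rm ols}\ge0$ and $R(B)-R(B\cup S)>t^2\Delta_B$ for every rival $B$.*

**Proof.** Let $\Pi_B$ be the orthogonal projection onto the affine space $X\mathcal H_B$. For a rival $B$, put $v_B=X\beta^*-\Pi_B(X\beta^*)$, so that $\|v_B\|^2=n\Delta_B\ge nC_*k_B>0$. The Gaussian tail bound gives

$$
\Pr\big[\langle\epsilon,v_B\rangle\le-(1-t)\|v_B\|^2\big]\le\exp\big(-n(1-t)^2C_*k_B/(2\sigma^2)\big).
$$

There are at most $p^k(p+1)^{\alpha k}$ rivals with $k_B=k$. Write the claimed bound as $2\rho$, where we may assume $\rho\le1/2$. The union of these events then has probability at most $\sum_{k\ge1}\rho^k\le2\rho$.

The vector $v_B$ is parallel to $X\mathcal H_{B\cup S}$ and orthogonal to $X\mathcal H_B$. So, outside the union,

$$
\langle\Pi_{B\cup S}Y-\Pi_BY,\,v_B\rangle=\langle Y-\Pi_B(X\beta^*),\,v_B\rangle=\|v_B\|^2+\langle\epsilon,v_B\rangle>t\|v_B\|^2 .
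\tag{A3}
$$

By Pythagoras and Cauchy–Schwarz,

$$
n\big[R(B)-R(B\cup S)\big]=\|\Pi_{B\cup S}Y-\Pi_BY\|^2>t^2n\Delta_B .
$$

Finally, let $l\in S$. If $l$ is the only true stock in its sector $G_i$, then $\beta_l=\omega_i$ throughout $\mathcal H_S$. Otherwise $B=S\setminus\{l\}$ is a rival, and

$$
\langle X\beta-\Pi_BY,\,v_B\rangle=\|v_B\|^2\,\beta_l/\beta_l^*\qquad(\beta\in\mathcal H_S).
$$

Indeed, both sides are affine, vanish on the hyperplane $\mathcal H_B$ of $\mathcal H_S$, and agree at $\beta^*$. So $X\beta$ determines $\beta_l$, which proves injectivity. Since $X\hat\beta^{\rm ols}=\Pi_SY$, the same identity and (A3) give $\hat\beta^{\rm ols}_l>t\beta_l^*>0$. $\square$

**Lemma A3 (false stocks).** *Let $a>0$. Outside an event of probability at most $4(p-s)e^{-na/(3\sigma^2)}$, every model satisfies $R(S)-R(B\cup S)\le aj_B$, with strict inequality if $j_B\ge1$.*

**Proof.** Let $F$ be a set of $j\ge1$ false stocks. The nested spaces $X\mathcal H_S\subseteq X\mathcal H_{S\cup F}$ contain $X\beta^*$ and differ in dimension by some $d\le j$. Hence $n[R(S)-R(S\cup F)]/\sigma^2\sim\chi_d^2$. Since $\mathbb E e^{\chi_d^2/3}=3^{d/2}$, Markov's inequality gives

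$$
\Pr[R(S)-R(S\cup F)\ge aj]\le\rho^j,\qquad\rho=\sqrt3\,e^{-na/(3\sigma^2)}.
$$

We may assume $(p-s)\rho\le1$, since otherwise the claim is trivial. Summing over $F$ gives $(1+\rho)^{p-s}-1\le2(p-s)\rho$, and $2\sqrt3<4$. $\square$

**Proof of Theorem 1.** (A) Take $l\in S\cap G_i$ and another stock $h\in G_i$. The model $(S\setminus\{l\})\cup\{h\}$ is a rival. Moving the weight $\beta_l^*$ to $h$ shows that $C_*\le D\omega_i^2$. Assumption 1 therefore gives $\omega_i>2\tau$.

Apply Lemma A2 with $t^2=\lambda/C_*$ and Lemma A3 with $a=\theta\lambda$. Their probability bounds add up to the right side of (5). Outside the two exceptional events, (3) gives for every rival

$$
R(B)-R(S)>\lambda k_B-\theta\lambda j_B\ge\lambda(k_B-j_B).
$$

Any other model $B\ne S$ has $j_B\ge\alpha k_B$ and $j_B\ge1$, so

$$
R(B)-R(S)>-\theta\lambda j_B\ge\lambda(k_B-j_B).
$$

Thus (A2) holds, and Lemma A1 proves (A).

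(B) We may assume $C_*>5\lambda$ and $T_2<1$, since otherwise the bound is at least one. The inequality $(x-y)^2\ge x^2/10-y^2/9$ shows that

$$
2(p+1)^{\alpha+1}\exp\Big(-\frac{n(\sqrt{C_*}-\sqrt{\lambda'})^2}{2\sigma^2}\Big)\le T_1(C_*)\qquad(0<\lambda'\le4\lambda).
\tag{A4}
$$

Next, $z=(p+1)e^{-5/3}$ exceeds $3(p+1)/16$, so $4\min(z,z^2)\ge3p/4$ for $p\ge3$. Hence

$$
T_2\ge\tfrac34\,p\,e^{-\theta n\lambda/(6\sigma^2)}\qquad(p\ge3).
\tag{A5}
$$

If $n\ge7$, then (4) gives $4D\tau^2\le8\lambda/(n+1)\le\lambda$, so (A) applies. The first term of (5) is at most $T_1(C_*)$ by (A4). The second term vanishes if $p=s$. Otherwise $p>s\ge2$, so $4(p-s)\le4(p-2)\le p^2/2$, and (A5) bounds the second term by $T_2^2\le T_2$. The sample sizes $n\le6$ are treated in Appendix A.2. $\square$

**Proof of Theorem 2.** We first show that the hypotheses of Lemma A1 hold with probability tending to one. Under (i) this follows from the proof of Theorem 1(A), because $(\sqrt{C_*}-\sqrt\lambda)^2\ge(\sqrt2-1)^2\lambda$ makes the right side of (5) tend to zero.

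Assume (ii), and let $n$ be large. Then $4D\tau^2\le\lambda$. Also $\tau^2\le\lambda/(nd_1)=o(\gamma_{\min}^2)$, so $\min_i\omega_i\ge2\tau$. For $l\in A^*$,

$$
C_{\min}\le\Delta_{S\setminus\{l\}}\le2d_2(\beta_l^*)^2,
$$

so $d_1(\beta_l^*)^2\ge4\lambda$ by (6). The same inequality holds for the pivot of that sector, whose weight is at least $\beta_l^*$.

Every remaining true stock is the only true stock in its sector. If a model $B$ misses $k'$ of these, then $j_B\ge k'$, because $B$ meets every sector. With $a=\min(\lambda/2,\,d_1\gamma_{\min}^2/4)$, Assumption 2 gives

$$
\Delta_B\ge d_1\sum_{l\in S\setminus B}(\beta_l^*)^2\ge4\lambda(k_B-k')+4ak'.
$$

Now define rivals and $C_*$ with $\alpha=2$, and apply Lemmas A2 and A3 with $t=1/2$ and this $a$. Both probability bounds tend to zero, since $C_*\ge4a$ and $\log p=o(na)$. Outside the exceptional events, every rival satisfies

$$
R(B)-R(S)>\lambda(k_B-k')-a(j_B-k')\ge\lambda(k_B-j_B).
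$$

Every other model $B\ne S$ satisfies $R(B)-R(S)>-\lambda j_B/2\ge\lambda(k_B-j_B)$. So (A2) holds here too.

In both cases Lemma A1 gives (A). By the injectivity in Lemma A2, $Z$ has full column rank. Hence $\hat\beta^{\rm ols}_{A^*}-\beta^*_{A^*}=(Z^\top Z)^{-1}Z^\top\epsilon$, and the standardized oracle error is exactly $N(0,I_{p_0})$. The vector in (B) equals it with probability tending to one, which proves (B). $\square$

### Appendix A.2. The Details for at Most Six Observations

This part is needed only for Theorem 1(B) with $n\le6$, where (4) need not imply $4D\tau^2\le\lambda$. We keep the assumption $C_*>5\lambda$. Put $c=(n+1)/8<1$ and $\lambda'=\lambda/c\le4\lambda$. Then $4D\tau^2\le\lambda'<C_*$, so $\omega_i>2\tau$ as before.

Replace $Y$ by its projection onto $X\mathcal H$, which changes $Q$ on $\mathcal H$ by a constant. Now $nR(S)/\sigma^2\sim\chi^2_d$ with $d\le\min(n-1,p-2)$, because $p_0\ge1$. With $L=n\lambda/\sigma^2$, we claim that

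$$
\Pr[R(S)\ge c\lambda]\le\Pr[\chi_d^2\ge(d+2)L/8]\le T_2 .
$$

The middle probability is zero for $d=0$ and at most $e^{-3L/16}$ for $d=1$. For $2\le d\le5$, the exponential Markov bound with parameter $4/(3d+6)$ bounds it by

$$
\Big(\frac{3d+6}{3d-2}\Big)^{d/2}e^{-L/6}\le\tfrac34(d+2)e^{-L/6},
$$

since the prefactor is $3$ for $d=2$ and below $3.4$ for $d=3,4,5$. The claim follows from (A5).

By (A4), with probability at least $1-T_1(C_*)-T_2$ we have both $R(S)<c\lambda$ and the conclusions of Lemma A2 for $t^2=\lambda'/C_*$. Work on this event. Then (A2) holds with $\lambda'$ in place of $\lambda$:

- If $j_B>k_B$, then $R(B)-R(S)>-\lambda'\ge\lambda'(k_B-j_B)$.
- If $j_B\le k_B$ and $B\ne S$, then $B$ is a rival. The first bracket in (3) exceeds $\lambda'k_B$. The second is zero if $j_B=0$, and is below $\lambda'$ otherwise.

By Lemma A1, $\hat\beta^{\rm ols}$ is the only minimizer of $f_{\lambda'}$, and $N(\hat\beta^{\rm ols})=s$.

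Suppose that some $\beta\ne\hat\beta^{\rm ols}$ minimizes $f_\lambda$, and put $m=N(\beta)-s$. Comparing the two objectives gives $\lambda m\le R(S)-Q(\beta)<\lambda'm$. Consequently

$$
0<m<c,\qquad Q(\beta)<c\lambda,\qquad f_{\lambda'}(\beta)-\min_{\mathcal P}f_{\lambda'}\le(1-c)\lambda'm<\lambda'/4 .
\tag{A6}
$$

Since $N(\beta)$ is not an integer, some weight $\beta_l$ lies in $(0,\tau)$. Let $G_i$ be its sector.

If $G_i$ contains a weight of at least $\tau$, move mass to it from $l$. The penalty $\lambda N$ falls at rate $\lambda/\tau$, while $Q$ initially rises at rate at most $2\sqrt{Q(\beta)D}<2\sqrt{c\lambda D}\le\lambda/\tau$. This contradicts minimality.

Otherwise all weights in $G_i$ are below $\tau$. Let $\pi$ be the probability vector proportional to them, draw $h,h'$ independently from $\pi$, and put $\beta'=\beta+2\tau(e_h-\pi)\in\mathcal P$. Removing $2\tau\pi$ lowers $N$ by two, and adding $2\tau e_h$ raises it by at most one. By (A1),

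$$
\mathbb E\,Q(\beta')-Q(\beta)=2\tau^2n^{-1}\mathbb E\|X_h-X_{h'}\|^2\le2\tau^2D\le\lambda'/2 .
$$

Thus $\mathbb E f_{\lambda'}(\beta')\le f_{\lambda'}(\beta)-\lambda'/2$, contradicting (A6). So $\hat\beta^{\rm ols}$ is the only minimizer of $f_\lambda$. $\square$

### Appendix A.3. The Details of the Counterexamples

In both examples $\sigma=1$, $\alpha=3/2$, $\lambda=n^{-1/4}$, and $\tau$ is the upper limit in (4). Both have $p_0=1$ and $Z^\top Z=2n$. The remaining terms in [1] then satisfy

$$
T_3\le(2+q)\,\Phi\big(-\sqrt{2n}\,(\gamma_{\min}-\tau)\big),
$$

where $\Phi$ is the standard normal distribution function.

**Example A1 (both published theorems fail).** Take one sector with two stocks, $X^\top X=nI_2$, and $\beta^*=(1-n^{-1/4},\,n^{-1/4})$. Let stock 2 be the pivot. Then $C_{\min}=2(1-n^{-1/4})^2$, and $T_1(C_{\min})+T_2+T_3\to0$. The hypotheses of Theorem 2 of [1] hold with $p_0=1$, $a_\gamma=1/2$, $a_\lambda=-1/4$ and $a_C=a_p=0$. Those hypotheses themselves force $p$ to be bounded, since $p\le n$ and $\log p\asymp n^{a_p}$.

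However,

$$
R(\{1\})-R(S)=2(\hat\beta_2^{\rm ols})^2=O_P(n^{-1/2})=o_P(\lambda),
$$

while $R(\{2\})-R(S)\to2$ in probability. By the first part of Lemma A1, $\hat\beta^{\rm tlp}=(1,0)$ with probability tending to one. Hence $\Pr[\hat\beta^{\rm tlp}\ne\hat\beta^{\rm ols}]\to1$. On that event the standardized error equals $\sqrt2\,n^{1/4}$, so the normal limit fails as well.

**Example A2 (no choice of pivots repairs the published error bound).** Take the sectors $\{1,2\}$ and $\{3,4\}$, with $\beta^*=(\frac14,\frac14,0,\frac12)$. Let $X_1,X_2,X_4,u$ be orthogonal with squared norm $n$, and put $X_3=X_4+u/n$. For either choice of pivots, $C_{\min}=1/8$ and the published bound tends to zero.

In $\hat\beta^{\rm ols}$, move the weight $1/2$ from stock 4 to stock 3. The penalty is unchanged, and $nQ$ changes by $(\frac14-\langle\epsilon,u\rangle)/n$. This is negative with probability tending to $1/2$. Therefore $\liminf_n\Pr[\hat\beta^{\rm tlp}\ne\hat\beta^{\rm ols}]\ge1/2$.
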